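# A Complexity Dichotomy for Uncapacitated Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncapacitated facility location problem is NP-hard, yet it is solvable in polynomial time if its bipartite input graph has no cycle of length 2 modulo 4, or has bounded treewidth, or has only facilities of degree two. In this paper we consider an arbitrary class of bipartite graphs closed under topological minors that preserve the sides of branch vertices and the lengths of cycles modulo 4. We show that the problem is solvable in polynomial time on the class if its members contain no large walls of two explicit types, and is strongly NP-hard otherwise. One type encodes planar vertex cover. The other encodes weighted planar bipartite matching with sets of size three along a single face, which we prove to be NP-hard. The algorithm uses graph minor structure theory, and the exponent of its running time depends on the order of the excluded walls.

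## 1 Introduction

Let $G=(F\cup C,E)$ be a bipartite graph whose vertices are of two *types*: *facilities*, in $F$, and *customers*, in $C$. The *uncapacitated facility location problem* (UFLP) on $G$, with arbitrary integral costs, is the following program.

$$
\begin{aligned}
\text{(UP)}\quad \text{Minimize}\quad & \sum_{uv\in E}c_{uv}x_{uv}+\sum_{u\in F}c_uy_u\\
\text{subject to}\quad & \sum_{u:\,uv\in E}x_{uv}=1 && \forall\, v\in C,\\
& x_{uv}\le y_u,\quad x_{uv},y_u\in\{0,1\} && \forall\, uv\in E.
\end{aligned}
$$

When all $c_{uv}$ are zero, this is weighted set cover. A cycle of $G$ is called *odd* if its length is 2 modulo 4, and a graph with no odd cycle is called *even*. Baïou and Barahona [1] and Chen, Chen, and Zang [3] determined when the linear relaxation is exact.

**Theorem 1.1** [1, 3] *Suppose every customer has degree at least two. Then the linear relaxation of (UP) is integral if and only if it is totally dual integral, if and only if $G$ is even.*

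So the UFLP is easy on even graphs. It is also easy on graphs of bounded treewidth, and it is a matching problem when all facilities have degree two. When all customers have degree two it is essentially vertex cover. Fiorini et al. [9] solved that case for graphs with a bounded number of disjoint odd cycles, and Choi et al. [4] extended their result to bounded odd-cycle-packing treewidth. The purpose of this paper is to find where tractability ends when the degrees on both sides are arbitrary.

Let us introduce some terminology. A bipartite graph $J$ is a *parity minor* of $G$ if $G$ contains a subdivision of $J$ in which each vertex of degree at least three keeps its type and each cycle keeps its length modulo 4. The even graphs form a class closed under parity minors. So do the graphs of bounded treewidth, the graphs with a bounded number of disjoint odd cycles, and the graphs whose facilities have degree at most two.

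A *wall* is a subdivision of a rectangular piece of the hexagonal grid, with the usual *rows*, *columns*, *perimeter*, and *subwalls*. Its *order* is the smaller of its numbers of rows and columns. Its vertices of degree three are *nails*, and the cycles bounding its finite faces are *bricks*. A *tripod* is a subdivision of $K_{1,3}$; it has a *center*, three *legs*, and three *feet*.

- An *odd wall* is a wall whose nails are all facilities and whose bricks are all odd.
- A *fringed wall of order $k$* consists of an even wall of order at least $k$ and $k$ disjoint tripods that meet the wall only in their feet. The feet are left ends of rows, and those of each tripod lie above those of the next. All nails and feet are customers, and all centers are facilities.

**Theorem 1.2** *For each fixed $k$, the UFLP is solvable in polynomial time on graphs that contain neither an odd wall nor a fringed wall of order $k$.*

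**Theorem 1.3** *Let $\mathcal G$ be a class of bipartite graphs closed under parity minors. If, for some $k$, no member of $\mathcal G$ contains an odd wall or a fringed wall of order $k$, then the UFLP on $\mathcal G$ is solvable in polynomial time. Otherwise it is strongly NP-hard, even when all service costs are zero.*

The odd wall is to be expected, since it encodes planar vertex cover. The fringed wall is less obvious. Without its tripods it gives a planar bipartite matching problem, and perfect matching has no crossover gadget [13]. We show that tripods on a single face already make the problem hard. Curticapean and Xia [6] found a similar effect for counting perfect matchings, but their proof relies on cancellation, which is not available in optimization. The phenomenon is also one-sided: if the two types are interchanged in a fringed wall, the resulting graphs are covered by Theorem 1.2.

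Two special cases have been asked for recently. Fiorini et al. [8] raised the UFLP with bounded subdeterminants as an open problem, and Fiorini, Kober, and McFarland [10] conjectured statement (ii) below.

**Corollary 1.4** *The following problems are solvable in polynomial time:*

*(i) for fixed $k$, the UFLP on graphs without $k$ disjoint odd cycles, and hence on instances whose constraint matrices have bounded subdeterminants;*

*(ii) for a fixed planar graph $L$, weighted vertex cover on graphs with no odd $L$-minor.*

The proof in [3] rests on Yannakakis' decomposition [24] of restricted totally unimodular matrices into matching parts and independent set parts. Our algorithm finds a similar alternative in each highly connected region of the graph. Lemma 2.2 is a variant of a theorem of Liu and Thomas [16], and the linking step in Lemma 2.3 is close to [17]. Lemma 2.4 builds on the idea, due to Conforti et al. [5] and developed in [9], of viewing slack edges as curves on a surface.

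## 2 Proofs

We solve a slightly more general problem. The *state* of a facility $u$ is $y_u\in\{0,1\}$. The state of a customer $v$ is either a neighbor $u$ or $\emptyset$, and $x_{uv}=1$ means that it is $u$. In problem (GP), each vertex has an arbitrary cost for each of its states, each edge has cost $-\gamma_{uv}x_{uv}y_u$ with $\gamma_{uv}\ge0$, and we minimize the total cost. To obtain (UP), take $M$ large, set $\gamma_{uv}=M$, and let the states $u$ and $\emptyset$ of $v$ cost $c_{uv}+M$ and $M$.

Our main tool is the following. A *decomposition* of a graph in a surface is a drawing, with crossings allowed, together with closed discs called *cells*. The cells have disjoint interiors, and each edge lies in the interior of a cell. Their boundaries meet the drawing and each other only in vertices, called *nodes*. A cell is *simple* if it has at most three nodes, and is a *vortex* otherwise.

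The *breadth* of a decomposition is its number of vortices. Its *depth* is the maximum number of disjoint paths in a vortex between two disjoint intervals of its nodes. A wall is *grounded* if it has no edge in a vortex and no cycle in a single cell. A decomposition $\delta'$ *coarsens* $\delta$ if each simple cell of $\delta'$ is a simple cell of $\delta$.

A model of $K_t$ is *controlled* by a wall if, after any deletion of fewer than $t$ vertices, each untouched branch set lies in the same component as the untouched rows of the wall. Control of an $r\times r$ grid model is defined in the same way, with fewer than $r$ deleted vertices and with rows of the grid in place of branch sets.

**Theorem 2.1** [19] *There are integers $g=g(t)$, $c=c(t,r)$, and $\omega=\omega(t,r,s)$ with the following property. Given a graph $G$ and a wall $W$ of order $\omega$, one can find in polynomial time either*

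*(a) a model of $K_t$ controlled by $W$; or*

*(b) a set $Z$ with $|Z|\le c$ and a decomposition $\delta$ of $G-Z$ whose Euler genus, breadth, and depth are at most $g$.*

*In case (b), given any set of "red" simple cells of $\delta$, one can find in polynomial time a coarsening $\delta'$ of breadth and depth at most $c$, in which a subwall $W'$ of $W$ of order $s$ is grounded. Moreover, if some simple cell of $\delta'$ is red, then $G-Z$ has an $r\times r$ grid model, controlled by $W'$, that avoids the interior vertices of the vortices and has a red cell in every branch set.*

This is Theorem 1.2 of [19] in the two-stage form in which it is proved there: $\delta$ is found first and is then coarsened according to the colors (see Lemma 8.1 of [19]). We need this form because our red cells depend on $\delta$.

Let $w$ be a large multiple of 3. A set $S$ of at most $w$ vertices is *well linked* if, for each set $Y$ with $|Y|<w/3$, some component $B(Y)$ of $G-Y$ contains more than $2w/3$ vertices of $S$. Note that $B(Y')\subseteq B(Y)$ when $Y\subseteq Y'$. A wall of order at least $\theta$ is *$\theta$-controlled* if $B(Y)$ contains one of its rows whenever $|Y|<\theta$. In that case $B(Y)$ contains all rows and columns missed by $Y$, so at most $2|Y|^2$ nails lie outside $B(Y)$. Counting nails, we get

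(2.1) If $W$ is $\theta$-controlled, then so is every wall of order at least $3\theta$ that has $\theta$ nails of $W$ on each row.

If $w$ is large in terms of $\omega$, an $\omega$-controlled wall of order $\omega$ exists and can be found in polynomial time [21]. In Lemmas 2.2 and 2.3 we assume that $S$ and this wall are given, with $\omega$ as large as needed.

For a set $Z$ that is small compared with $\omega$, define the *core*

$$K(Z)=\{v\notin Z:\ v\in B(Z\cup Y)\text{ for all }Y\text{ with }|Y|\le2\text{ and }v\notin Y\}.$$

The core contains the inner nails of a large subwall avoiding $Z$. The components of $G-Z-K(Z)$ are called *pieces*.

(2.2) Each piece $D$ has a set $Y$ of at most two neighbors in $K(Z)$, and $D\ne B(Z\cup Y)$.

Indeed, three neighbors would give a tripod with center in $D$ and feet in $K(Z)$, and this center would belong to $K(Z)$. Also, $B(Z\cup Y)$ contains the nonempty set $K(Z)\setminus Y$.

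For a vertex set $U$, the *$U$-weight* of $Y$ is $|Y|+2|Y\cap U|$. We call $U$ *free* if it meets $B(Y)$ for every $Y$ of $U$-weight less than $3|U|$. Applying this definition to $Y\cup(U\cap B(Y))$ shows that

(2.3) At most $|Y|$ vertices of a free set lie outside $B(Y)$.

**Lemma 2.2** *For each $h$ there is an integer $z(h)$ such that, for either type, there is a free set of $h$ vertices of this type, or a set $Z$ with $|Z|\le z(h)$ such that $K(Z)$ has no vertex of this type.*

**Proof.** Grow a free set $U$ of the given type one vertex at a time, and suppose the process stops with $|U|<h$. Fix $3h$ rows of the controlled wall that avoid $U$. For such a row $R$, a *cut* is a vertex set that avoids $R$ and meets every path from $U$ to $R$.

By the bound on important separators [2], there is a family of at most $4^{3h}$ cuts of size at most $3h$ with the following property. For each minimal cut $Y_0$ of size at most $3h$, the family has a member $Y_1$ such that the component of $G-Y_1$ containing $R$ avoids $Y_0$. Let $Z$ be the union of $U$ and all these cuts, over all the fixed rows.

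Let $u\notin Z$ be of the given type. Since $U\cup\{u\}$ is not free, it avoids $B(Y)$ for some $Y$ of $(U\cup\{u\})$-weight at most $3|U|+2$. One of the fixed rows $R$ avoids $Y$, so $Y$ contains a minimal cut $Y_0$ for $R$. As $U$ is free, $Y_0$ has $U$-weight at least $3|U|$. Hence $Y'=Y\setminus Y_0$ has at most two vertices and does not contain $u$.

With $Y_1$ as above, the component of $G-(Y_1\cup Y')$ containing $R$ avoids $Y$, so it lies in $B(Y)$ and misses $u$. Thus $u\notin B(Z\cup Y')$, and $u\notin K(Z)$. ∎

A *customer wall* is a wall whose nails are all customers.

**Lemma 2.3** *For each $k$ there are $h,\theta$, and $q\ge3\theta$ such that, if $G$ has a free set $U$ of $h$ facilities and a $\theta$-controlled customer wall of order $q$, then $G$ contains a fringed wall of order $k$.*

**Proof.** Let $h$ be large and let $\theta=3h$. By a theorem of Thomassen [22], the given wall contains a large wall in which every path between consecutive nails has length 0 modulo 4. So, by (2.1), we have a large $\theta$-controlled even customer wall $W$, which we may take to avoid $U$. Choose $\theta^2+\theta$ disjoint *strips* away from the sides of $W$, each consisting of $k+2$ consecutive columns and the parts of the rows between them.

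Replace each vertex of $U$ by three twins, and let $X$ be the set of these $\theta$ twins. Since $U$ is free, fewer than $\theta$ vertices cannot separate $X$ from a strip that they miss.

We now perform $\theta$ rounds. In each round, Menger's theorem gives $\theta$ disjoint paths from $X$ to the unmarked strips, each stopped at its first vertex in such a strip. We mark the strips in which they end. Some strip $W_0$ is never marked, so all these paths avoid it.

Let $|Y|<\theta$. Then $Y$ misses all strips marked in some round, one path of that round, and one row of $W$. Together they join $X$ to an end of a row of $W_0$ from outside $W_0$. By Menger's theorem again, $G$ has $h$ disjoint tripods, with centers in $U$, that meet $W_0$ only in their feet. These feet are ends of rows of $W_0$. Discard the tripods with a foot on the top or bottom row.

Order the ends of rows down the left side and then down the right side. By Ramsey's theorem, there is a long sequence of tripods $T_i$, with feet $a_i,b_i,d_i$, such that the side of each foot and the relative order of the six feet of $T_i$ and $T_j$, for $i<j$, do not depend on $i$ and $j$. Each of the sequences $(a_i),(b_i),(d_i)$ is then monotone, and any two either interleave or occupy disjoint intervals. So they fall into classes occupying disjoint intervals. Within a class, the feet appear in groups, one for each $i$, in monotone order of $i$. If $(b_i)$ and $(d_i)$ are in one class, name them so that $b_i$ is the one nearer to group $i-1$.

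For each $i\equiv2\pmod3$, modify $T_i$ as follows.

- If $(b_i)$ is not in the class of $(a_i)$, extend the leg at $b_i$ along the outer column to the nearest foot of $T_{i-1}$, and then through $T_{i-1}$ to $a_{i-1}$.
- If $(d_i)$ is not in the class of $(a_i)$, extend the leg at $d_i$ in the same way through $T_{i+1}$ to $a_{i+1}$.

The new tripods are disjoint, and their feet form consecutive groups in the interval of $(a_i)$, where no part of the outer column has been used. Extend their legs along the rows to the next column, and drop the two outer columns of $W_0$. The new feet are nails of $W$, so we have a fringed wall of order $k$. ∎

A *signed instance* on a graph has a bit $x_v$ and a linear cost at each vertex, and a function of two bits on each edge. Each edge is declared *positive* or *negative*; its function is submodular in the first case and supermodular in the second. A closed walk is *balanced* if it traverses negative edges an even number of times. If all cycles are balanced, then complementing some bits makes all edges positive, and the instance is a minimum cut problem.

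**Lemma 2.4** *Fix $g$. Let a signed instance $\Gamma$ be embedded in a surface of Euler genus at most $g$, outside at most $g$ disjoint discs, and let $N$ be its set of vertices on their boundaries. Suppose every component of $\Gamma$ meets $N$, and every facial walk avoiding $N$ is balanced.*

*Along the boundaries of the discs lie "sites", which are variables with explicitly listed domains. Each vertex of $N$ is a site, whose value determines its bit. Costs, possibly infinite, are given on sites, on consecutive sites of a disc, and on pairs of sites joined by "links". Links are curves outside the discs that cross neither $\Gamma$ nor each other. Then the total cost can be minimized in polynomial time.*

**Proof.** Up to linear terms, the cost of an edge $uv$ is $-ax_ux_v$ or $ax_ux_v$ with $a\ge0$. Replace a positive edge by a path of length two and a negative edge by a path of length three, giving the new vertices weight $a$. Minimizing the cost of $\Gamma$ now amounts to maximizing the weight $p(I\setminus N)$ of an independent set $I$ with prescribed $I\cap N$. All facial walks avoiding $N$ have even length. We keep the name $\Gamma$.

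(1) We may assume that there are $\lambda_e\ge0$ with $p_v=\sum_{e\ni v}\lambda_e$ for all $v\notin N$.

To justify this, we follow Nemhauser and Trotter [18]. Maximize $\sum_{v\notin N}p_vx_v$ subject to $0\le x\le1$, to $x_u+x_v\le1$ on edges, and to $x=1/2$ on $N$. Let $x^*$ be a half-integral optimum, with level sets $V_0,V_{1/2},V_1$. For an independent set $I$, we can raise $x^*$ slightly on $I\cap V_0$ and lower it equally on $V_1\setminus I$. So the independent set $(I\setminus V_0)\cup V_1$ weighs at least as much as $I$, and it agrees with $I$ on $N$.

Hence resetting the weights on $V_0\cup V_1$ to zero changes every optimum by the same constant. The all-$1/2$ vector is then optimal for the linear program, and duality gives (1).

Let $\sigma_{uv}=1-x_u-x_v$. By (1), up to terms that can be charged to the sites, we must minimize $\lambda^T\sigma$ subject to $\sigma\ge0$. We may allow $x_v$ to be any integer for $v\notin N$. Indeed, rounding each $x_v$ to the nearest element of $\{0,1\}$ keeps $\sigma\ge0$ and increases no entry of $\sigma$.

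Cut the facial walks at all occurrences of vertices of $N$. This leaves closed walks of even length and *segments* with both ends in $N$. Each of the two sides of an edge occurs in exactly one of these walks. Give the sides along each walk the signs $+,-,+,\dots$. By telescoping,

(2) the signed sum of $\sigma$ along a walk $P$ equals $\beta_P$, where $\beta_P=0$ if $P$ is one of the closed walks, and $\beta_P\in\{0,\pm1\}$ depends only on the bits at the ends of $P$ if $P$ is a segment.

Let $T$ be a spanning forest with one vertex of $N$ in each component. An integral vector $\sigma$ and the bits on $N$ determine an integral vector $x$ by propagation along $T$. Put $\rho_{uv}=\sigma_{uv}-(1-x_u-x_v)$, so that $\rho=0$ on $T$. Let $\Gamma^*$ be the graph whose vertices are the walks, with an edge for each edge of $\Gamma$ outside $T$, joining the walks that contain its two sides. Let $E_0$ be the complement of a maximal forest in $\Gamma^*$.

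(3) $|E_0|\le3g$, and if $\sigma$ satisfies (2) and $\rho=0$ on $E_0$, then $\rho=0$ everywhere.

To see this, shrink the discs to points and identify them, adding handles. We get a connected graph of Euler genus at most $3g$ with spanning tree $T$. By Euler's formula, its dual minus $T$ has cycle rank at most $3g$. The graph $\Gamma^*$ arises from this one by splitting vertices, which does not increase the cycle rank. Next, (2) implies that the signed sum of $\rho$ along each walk is zero. Peeling leaves from the maximal forest gives $\rho=0$, and (3) follows.

Each equation $\rho_e=0$ with $e\in E_0$ involves at most two bits on $N$, and we enumerate their values. These equations then read $\Lambda\sigma=b$, where $\Lambda$ has at most $3g$ rows and entries of absolute value at most 2.

A *curve* is a sequence of edges, each crossed from one side to the other, in which the exit side of each edge and the entry side of the next lie on the same walk and have opposite signs. A curve is *closed* if this also holds cyclically. Its multiplicity vector $\chi$ has *cost* $\lambda^T\chi$ and *signature* $\Lambda\chi$. A closed curve contributes nothing to the sums in (2), and an open curve contributes only the signs of its first and last sides.

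Call a segment $P$ *active* if $\beta_P\ne0$. Suppose the active segments are paired by open curves, each ending at $P$ with sign $\beta_P$, and suppose that these and some closed curves have total signature $b$. By (3), their sum is a feasible $\sigma$.

Conversely, take an optimal $0$-$1$ solution. Along each walk, consecutive edges with $\sigma_e=1$ are separated by an even number of edges, so their signs alternate. Pair them consecutively, leaving the first one unpaired on each active segment. This decomposes $\sigma$ into curves as above, which cross at most $|E(\Gamma)|$ edges in total and can be drawn disjointly, close to $\Gamma$. By dynamic programming on the last side crossed and the partial signature, we can tabulate the cheapest curve of at most this length with given ends, signs, and signature. In the same way we tabulate the cheapest family of closed curves with a given signature.

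It remains to choose the values of the sites and the pairing. Replace each site by a run of equal copies, one for each edge side and each link at it, in the order of the drawing. Join the two end sites of each segment $P$ by a new link alongside $P$, and let the first of them record $\beta_P$. Let $\Omega_0$ consist of the links and a path through all sites, disc by disc.

The open curves of the optimal solution add a matching to $\Omega_0$, and give a graph $\Omega$ of maximum degree at most four. Apart from fewer than $g$ edges, $\Omega$ is embedded in the surface with all its vertices on the discs. Add a vertex in each disc, adjacent to its sites, and join these vertices to one another. The resulting graph has bounded genus and diameter, and therefore bounded treewidth [7]. So $\Omega$ has bounded carving width: its vertex set can be split recursively into singletons so that at most $\kappa=\kappa(g)$ edges leave each set that arises.

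We therefore use a table indexed by

- a set $A$ of sites left by at most $\kappa$ edges of $\Omega_0$;
- at most $\kappa$ active sites of $A$ that remain unpaired;
- the values of these sites and of the sites incident with edges of $\Omega_0$ leaving $A$; and
- the total signature of the curves that pair the other active sites of $A$.

The set $A$ is a union of at most $\kappa+1$ intervals, and signatures may be restricted to entries of absolute value at most $2|E(\Gamma)|$. So the table has polynomial size. We compute an entry by trying all splittings of $A$ into two such sets and all pairings among their unpaired sites. At the end we add closed curves to reach signature $b$. Every solution so obtained is feasible, and the recursive splitting of $\Omega$ shows that the optimum is attained. ∎

We are now ready to prove the main results.

**Proof of Theorem 1.2.** Take $h,\theta,q$ from Lemma 2.3. Then choose $t,r,s,\omega,w$ in this order, each sufficiently large in terms of the earlier ones and of the bounds in Theorem 2.1.

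Consider all connected vertex sets $D$ with at most $w$ neighbors. There are polynomially many, and they include the components of the input graph. For each $D$ and each choice of states on its neighborhood $S$, we compute the minimum total cost of the vertices of $D$ and the edges meeting $D$, together with a solution. We process the sets in order of size.

From now on $G$ denotes the graph on $D\cup S$ formed by the edges meeting $D$, with the states on $S$ enforced by large vertex costs.

Suppose $S$ is not well linked, as witnessed by $Y$. Add a vertex of $D$ to $Y$ and enumerate the states on $Y$. Each component of $D\setminus Y$ is smaller than $D$ and has at most $w/3+2w/3$ neighbors, so its table is known, and we are done. Hence we may assume that $S$ is well linked. The same count gives

(1) if $|Y|<w/3$, then for any states on $Y$ we can compute the optimum over each component of $G-Y$ other than $B(Y)$.

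Find an $\omega$-controlled wall $W$ of order $\omega$. In each case below we choose a bounded set $Z$, enumerate its states, and form the following instance on $K=K(Z)$.

Let $H$ be the multigraph on $K$ with an edge for each edge of $G[K]$ and for each piece with two neighbors in $K$. For an end $a$ of an edge $e$ of $H$, let $\xi_{a,e}=y_a$ if $a$ is a facility. If $a$ is a customer, let $\xi_{a,e}$ indicate whether $a$ is served through $e$. By (1) and (2.2), we can compute the optimum over $e=ab$ as a function $f_e(\xi_{a,e},\xi_{b,e})$, in which we include the cost of a customer end served through $e$. The other pieces and the edges to $Z$ are absorbed into the vertex costs, so a customer of $H$ chooses one incident edge or none.

(2) If both ends $a,b$ of $e$ are facilities, we can find an $a$-$b$ path $P_e$ through the piece $e$ such that either $f_e$ is submodular and $|E(P_e)|\equiv0\pmod4$, or $f_e$ is supermodular and $|E(P_e)|\equiv2\pmod4$.

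If $f_e$ is modular, any path will do. Otherwise, of the two pairs of arguments $\{00,11\}$ and $\{01,10\}$, take the one with the smaller sum of values, and take two corresponding optimal solutions. Call an edge $uv$ *rising* if both $x_{uv}$ and $y_u$ increase from the first solution to the second, and *falling* if both decrease. Let $A$ be the set of vertices reachable from $a$ along such edges.

Exchanging the two solutions on $A$ does not increase their total cost, since an edge leaving $A$ either has an unchanged variable or has $x_{uv}y_u=0$ in both solutions. By the choice of the pair, it follows that $b\in A$. Along an $a$-$b$ path of rising and falling edges, the direction is kept at each facility and reversed at each customer. So the path has an even number of customers for the pair $\{00,11\}$ and an odd number for the other pair. This proves (2).

Declare $e$ positive in the first case of (2) and negative in the second. For each remaining edge $e$ of $H$, choose any corresponding path $P_e$ and a sign that fits $f_e$. Let $G^*\subseteq G-Z$ be the union of the paths $P_e$, a subdivision of $H$. We transfer the instance to $G^*$ by letting the last edge of $P_e$ carry $f_e$ and its sign. The other edges of $P_e$ are positive and copy the bit of the first end by means of large penalties. By (2), a cycle of $G^*$ that contains no customer of $K$ is unbalanced if and only if it is odd.

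(3) If $v\in K$ and $Y$ consists of at most two other vertices of $G^*$, then $v$ is joined in $G^*-Y$ to all but at most two vertices of $K$.

To see this, replace each vertex of $Y\setminus K$ by an end of its path $P_e$ other than $v$. Then apply the definition of $K$, and reroute through the paths $P_e$.

We distinguish three cases.

**Case 1.** There is a set $Z$ with $|Z|\le z(h)$ such that $K(Z)$ contains no facility.

Such a set can be found by exhaustive search. Normalize the costs so that $f_e(0,0)=0$ and choosing no edge costs zero. Replace each edge $e=ab$ of $H$ as follows.

- If $f_e$ is submodular, use an edge $ab$ of cost $f_e(1,1)$, and pendant edges at $a$ and $b$ of costs $f_e(1,0)$ and $f_e(0,1)$.
- Otherwise, use a new vertex joined to $a$ and $b$ at costs $f_e(1,0)$ and $f_e(0,1)$, and pendant edges at $a$ and $b$ of costs $f_e(1,1)-f_e(0,1)$ and $f_e(1,1)-f_e(1,0)$.

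In either gadget, the cheapest matching covering exactly a given subset of $\{a,b\}$ costs the corresponding value of $f_e$. So a minimum-cost matching solves the instance.

If Case 1 does not occur, Lemmas 2.2 and 2.3 imply that

(4) $G$ has no $\theta$-controlled customer wall of order $q$.

We then apply Theorem 2.1 to $W$.

**Case 2.** There is a model of $K_t$ controlled by $W$.

Let $h'$ be the number of nails in a wall of order $q$, and suppose there is a free set of $h'$ customers. Replace each of them by three twins. Fewer than $3h'$ vertices cannot separate the twins from a branch set that they miss. As $t$ is large, [20, (5.3)] then shows that any pairing of the twins can be realized by disjoint paths. This yields a wall of order $q$ with the free set as its nails. By (2.3) it is $\theta$-controlled, contradicting (4).

So Lemma 2.2 gives a set $Z$ with $|Z|\le z(h')$ such that $K$ contains only facilities, and $H$ is a signed instance. By (2.2), the branch sets missed by $Z$ all meet $K$, so they give a large clique model in $H$. Subdivide each positive edge of $H$ once. Geelen et al. [12] proved that a graph with a sufficiently large clique model has either an odd $K_\ell$-minor, or a set $X$ of fewer than $8\ell$ vertices whose deletion leaves bipartite the block that meets the remaining branch sets.

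For $\ell$ large in terms of $k$, the first outcome gives a wall of order $k$ in $H$ whose bricks are all unbalanced. This is an odd wall in $G^*$, which is excluded. So $X$ exists and can be found by exhaustive search.

Enumerate the states on $X$, using both ends of an edge in place of its subdividing vertex. Each part of $H$ outside the block is then attached to the block in at most one vertex. As the clique model is controlled, (1) applies to these parts and turns them into vertex costs. What remains is balanced, and is solved by a minimum cut computation.

**Case 3.** We obtain a set $Z$ and a decomposition $\delta$ of $G-Z$.

In a simple cell, at most one component of the part of $G^*$ drawn there contains two or more nodes. Replace this component by a star joining its nodes. The stars form an embedded graph, the *skeleton*. Each facial walk of the skeleton lifts to a closed walk of $G^*$, by taking a path inside the cell for each passage through a star.

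A *defect* is an unbalanced lift, or an unbalanced cycle of $G^*$ in a simple cell; we choose one such cycle in each cell that has any. Let $R$ consist of the customers in $K$ and the vertices of $K$ on defects. Color a simple cell red if it contains a vertex of $R$, and let $\delta'$ be the coarsening given by Theorem 2.1. We propose to show that

(5) no simple cell of $\delta'$ is red.

Assume the contrary, and consider the grid model. The nodes on the vortices of $\delta$ cannot meet all branch sets of a grid minor whose order is large in terms of $g$ (see [21]). So a large subgrid avoids these vortices. It contains a large wall, which is grounded away from its perimeter because the model is controlled. As the genus and breadth of $\delta$ are at most $g$, this wall has a large subwall $W_1$ drawn in a disc that contains no vortex (see [23]). Since the grid model is controlled, $W_1$ is $\theta$-controlled and its inner nails lie in $K$.

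The *compass* of a subwall $Q$ is the union of its perimeter and the bridge of the perimeter that contains the rest of $Q$. Inside our disc all cells are simple, so a path cannot cross a cycle of the wall without meeting it. Hence the compass of $Q$ meets the wall only in $Q$, and disjoint subwalls have disjoint compasses. Every branch set contains a vertex of $R$, so there is an absolute constant $m_0$ such that every subwall of order $m_0$ has a vertex of $R$ in its compass.

Away from the perimeter, a piece that meets $W_1$ does so in one subpath between consecutive nails. It therefore lies in the compass of any subwall having that subpath in its interior. Replace each such subpath by the corresponding $P_e$, do the same with the paths joining vertices of $R$ to the wall, and discard the outer layers. We obtain a large wall $W_2\subseteq G^*$ in the same disc, whose nails are nails of $W_1$. The properties above hold for $W_2$, with a larger constant $m_0$ and with compasses now taken in $G^*$.

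For a subwall $Q$ of $W_2$, let $Q^\circ$ be obtained by removing three concentric outer cycles. Choose three nails on the perimeter of $Q$, called *ports*, from which disjoint paths of $Q$ lead to $Q^\circ$. We claim that

(6) a vertex $v\in K$ in the compass of $Q^\circ$ is the center of a tripod in the compass of $Q$ whose feet are the ports, and a cycle in the compass of $Q^\circ$ is joined to any two ports by disjoint paths in the compass of $Q$.

Indeed, after the deletion of at most two vertices other than $v$, statement (3) gives a path from $v$ to a nail outside $Q$. It meets all three concentric cycles. One of these is intact, and is joined to a port by an intact path. Menger's theorem gives the first assertion. The second follows in the same way, since every cycle of $G^*$ has at least two vertices in $K$.

Arrange many large, well-separated subwalls $Q$ in a square array. Suppose first that each $Q^\circ$ has a customer of $K$ in its compass. Join the tripods given by (6) through the rest of $W_2$. This produces a customer wall of order $q$, which is $\theta$-controlled by (2.1), contradicting (4).

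So some large subwall of $W_2$ has no customer of $K$ in its compass. Inside it, take many well-separated subwalls $Q$ of a suitable constant order. Each has, near its center, a vertex of $R$, which must lie on a defect. A cycle of $W_2$ around this vertex gives a cycle of the skeleton, and no facial walk crosses the latter. Hence the defect lies in the compass of $Q^\circ$, and this compass contains an odd cycle.

By (6), two ports of $Q$ are joined in its compass by two paths that use the two arcs of this cycle. All branch vertices involved are facilities, so the lengths of these paths differ by 2 modulo 4. Route a wall of order $k$ in $W_2$ so that each path between consecutive nails passes through its own $Q$. We can then choose these paths so that all bricks are odd. This contradiction establishes (5).

By (5), each simple cell of $\delta'$ contains no customer of $K$ and no unbalanced cycle of $G^*$. For each component of $G^*$ in such a cell, complement bits so that all edges are positive, and minimize over the bits that are not nodes by minimum cuts. The result is a submodular function of at most three bits. Up to linear terms, it is represented by a positive edge, or by a positive triangle with one further vertex inside joined to its corners [15]. Insert this gadget and undo the complementation.

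We obtain an embedded signed instance $\Gamma$. A facial walk of $\Gamma$ that avoids the vortices either lies inside a gadget or corresponds to a facial walk of the skeleton that uses only simple cells of $\delta'$. In both cases it is balanced, because every defect contains a vertex of $R$. Regard one node in $G^*$ as an additional trivial vortex. Since $G^*$ is connected, every component of $\Gamma$ then meets a vortex.

A vortex of depth at most $c$, with nodes $v_1,\dots,v_m$ in cyclic order, has a path decomposition $(X_1,\dots,X_m)$ with $v_i\in X_i$ and $|X_i\cap X_{i+1}|\le c$, computable in polynomial time [14]. Let $\partial_i$ consist of $v_i$ and the vertices of $X_i$ in neighboring bags. Introduce a site whose value lists the states of the vertices of $G^*$ in $\partial_i$, and require consecutive sites to agree. If vortices share a node, pull them slightly apart and join its copies by links enforcing equality. Charge each vertex and edge of $G^*$ in a vortex to one bag containing it.

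We must still compute the cost of a site, that is, the optimum over the rest of $G^*$ in $X_i$. Replace each vertex of $\partial_i$ lying in a piece by the neighbors of that piece in $K$. This gives $Y\subseteq K$ with $|Y|\le4c+2$, and we enumerate the states on $Y\cap X_i$. What remains consists of subpaths of the paths $P_e$, which are easily optimized, and of parts corresponding to components of $G-Z-Y$ inside $X_i$. None of these components is $B(Z\cup Y)$, since the latter contains a row of the grounded wall $W'$. So (1) gives their optima.

Lemma 2.4 now solves the instance. This completes the last case. ∎

**Proof of Theorem 1.3.** The first assertion is Theorem 1.2. For the second, note that $\mathcal G$ is closed under subgraphs. So it contains odd walls of all orders or fringed walls of all orders.

**Case 1.** $\mathcal G$ contains odd walls of all orders.

Let $L$ be a planar graph of maximum degree three. A large odd wall contains a subdivision of $L$, with the vertices of $L$ at nails, in which each path runs through its own brick and may use either side of it. The two choices differ in length by 2 modulo 4, so we can give every path length 2 modulo 4. Hence $\mathcal G$ contains the incidence graph of $L$, with the edges of $L$ as customers. The UFLP on this graph includes vertex cover on $L$, which is NP-hard [11].

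**Case 2.** $\mathcal G$ contains fringed walls of all orders.

We reduce from the following NP-complete form of one-in-three satisfiability [11]. Given an $m\times n$ $0$-$1$ matrix $(M_{iv})$ with three ones in each row, decide whether there is $\tau\in\{\pm1\}^n$ with

$$\sum_v M_{iv}\tau_v=-1\qquad(1\le i\le m).\tag{2.4}$$

We first build a plane flow network. Its vertices are the triples $(v,i,j)$ with $1\le v\le n$, $1\le i\le m$, and $|j|\le m-i$, so each variable has an inverted triangle. *Row* $i$ is a path through all vertices $(v,i,j)$ in lexicographic order of $(v,j)$. *Vertical* edges join $(v,i-1,j)$ to $(v,i,j)$. Flow may have either sign, and is measured rightward and downward.

Let $d(i,j)\in\{0,1,2\}$ be the number of row neighbors of $(v,i,j)$ in its own triangle, and let $[j=0]$ be 1 if $j=0$ and 0 otherwise. Put

$$U(v,i,j)=\sum_{l=i}^{m-|j|}\bigl(3d(l,j)+[j=0]\,M_{lv}\bigr),\qquad \pi(i,j)=(-1)^{j+1}(m-i-|j|).$$

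The vertical edge into $(v,i,j)$ has capacity $U(v,i,j)$ and cost zero. Row edges have capacity 6. A row edge from $(v,i,j)$ to $(v,i,j+1)$ costs $|\pi(i,j+1)-\pi(i,j)|$ per unit of absolute flow, and a row edge between triangles costs zero.

Given $\tau$, supply $\tau_v(-1)^jU(v,1,j)$ units at each $(v,1,j)$, and one further unit at the last vertex of each row. Set

$$b=\sum_{v,j}(m-1-|j|)\,U(v,1,j)-\sum_{v,\ i\ge2,\ j}U(v,i,j).$$

(1) There is a feasible flow of cost at most $b$ if and only if $\tau$ satisfies (2.4). In that case there is an integral one.

To justify this, give $(v,i,j)$ the potential $\tau_v\pi(i,j)$, and let $\Delta_e$ be the increase of potential along an edge $e$. The potential vanishes at both ends of each row of each triangle. Since $\tau_v^2=1$, conservation gives, for every feasible flow $f$,

$$\sum_e f_e\Delta_e=\sum_{v,j}(m-1-|j|)\,U(v,1,j).$$

A row edge costs $|f_e||\Delta_e|\ge f_e\Delta_e$. On the vertical edge into $(v,i,j)$ we have $\Delta_e=\tau_v(-1)^j$, so $f_e\Delta_e\le U(v,i,j)$. Thus the cost is at least $b$, and equality forces $f_e=\tau_v(-1)^jU(v,i,j)$ on every vertical edge.

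With these values, the net inflow at $(v,i,j)$ from above and below is $\tau_v(-1)^j(3d(i,j)+[j=0]M_{iv})$. Summing along row $i$, the terms in $d$ cancel within each triangle, and we obtain (2.4).

Conversely, suppose (2.4) holds, and use these vertical flows. For an edge of row $i$, let $a$ be the sum of $M_{iv}\tau_v$ over the vertices $(v,i,0)$ to its left, so that $|a|\le3$. Send $3\tau_v(-1)^j+a$ from $(v,i,j)$ to $(v,i,j+1)$, and send $a$ between triangles. This flow is feasible. On each row edge inside a triangle, $\Delta_e$ has sign $\tau_v(-1)^j$, so $f_e\Delta_e\ge0$. Hence the cost equals $b$, and (1) is proved.

Next we pass to unit arcs. Replace an edge of capacity $U$ by $U$ unit arcs in each direction, with the same unit cost. Write $\tau_v=2z_v-1$. The supply at $(v,1,j)$ is provided by $U(v,1,j)$ unit sinks and by $2U(v,1,j)$ *input arcs* from the outer face. These arcs carry $z_v$ if $j$ is even and $1-z_v$ if $j$ is odd. The extra unit in each row comes from a unit source.

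Replace each vertex $(v,i,j)$, with $d$ incident arcs say, by $d$ concentric clockwise cycles, and extend each incident arc radially to the innermost cycle. Split each crossing into a vertex of indegree two followed by a vertex of outdegree two. All new arcs have unit capacity and zero cost.

Any equally large sets of entering and leaving arcs can be connected through this gadget. To do so, match them clockwise like parentheses, and route each pair on a cycle deeper than those of the pairs nested inside it. We thus obtain an equivalent plane network of maximum degree three.

We turn this network into a plane bipartite graph $\Phi$. Color a vertex white if it has indegree two or is a sink, and black otherwise. Replace each arc, with flow $f$, by a properly colored path of length at least two. Give an edge of this path the value $f$ if it runs from black to white, and $1-f$ otherwise. Conservation at a vertex now says that exactly one incident edge has value 1. Put the cost of the arc on one edge of value $f$. Integral flows then correspond to matchings that cover all vertices, apart possibly from the tails of input arcs, which we treat next.

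In a fringed wall, the nails and feet can be colored black and white so that a path of the wall between two of them has length 2 modulo 4 exactly when their colors differ. Give a leg the color of its foot if its length is 1 modulo 4, and the opposite color otherwise. Then

(2) a path formed by two legs and a path of the wall has length 2 modulo 4 if and only if the two legs have the same color.

Some pattern $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ of leg colors, read downward, occurs on arbitrarily many tripods of a single fringed wall in $\mathcal G$. Fix this pattern.

For each variable, place a chain of triples along the outer face of $\Phi$. Each triple consists of three new vertices colored $\varepsilon_1,\varepsilon_2,\varepsilon_3$, some of which may be omitted. Join the last vertex of each triple to the first vertex of the next, by one edge if their colors differ and by a path of two edges otherwise. We seek an exact cover of all vertices by edges and triples. In the first case the two triples are then chosen together, and in the second exactly one of them is chosen.

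Let $z_v$ indicate whether the first triple of the chain is chosen. A middle vertex used as the tail of an input arc forces that arc to carry $z_v$ or $1-z_v$. Every required sequence of these literals can be produced:

- If $\varepsilon_1=\varepsilon_3$, the literals alternate along the chain, and we omit the unwanted middle vertices.
- If $\varepsilon_1\ne\varepsilon_3$, the literal stays the same along the chain. To negate it, insert a triple that keeps only its two vertices of equal color.

Omit the unused vertices at the two ends of each chain. By (1), an exact cover of cost at most $b$ exists if and only if (2.4) is solvable.

Let $J$ be the incidence graph, with vertices as customers and with edges and triples as facilities. Without the triples, $J$ is an even plane graph of maximum degree three. Its vertices of degree three are customers, and the members of the triples appear in order on its outer face. So a sufficiently large fringed wall contains a subdivision of $J$ in which the triples are centers of tripods with our pattern. The rule (2) holds in $J$ as well, so all cycles keep their lengths modulo 4. Hence $J\in\mathcal G$.

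Finally, take $M>|b|$, add $M\deg(u)$ to the cost of each facility $u$, and set all service costs to zero. A cover that is not exact now costs at least $M(|C|+1)$. So the optimum is at most $M|C|+b$ if and only if (2.4) is solvable. The size of $J$ and all the costs are polynomial in $m$ and $n$, which completes the proof. ∎

**Proof of Corollary 1.4.** (i) A large odd wall has many disjoint odd bricks. In a fringed wall, each tripod and the part of the first column between its feet form three internally disjoint paths from a facility to a customer. Their lengths are odd, so two of them agree modulo 4 and form an odd cycle. Different tripods give disjoint cycles. Hence Theorem 1.2 applies to graphs without $k$ disjoint odd cycles. Moreover, the variables and constraints along $k$ disjoint odd cycles give a submatrix of determinant $\pm2^k$.

(ii) Regard vertices as facilities and edges as customers. All customers have degree two, so there is no fringed wall of large order. Every planar graph is an odd minor of a planar graph of maximum degree three. By Case 1 of the preceding proof, a large odd wall would therefore give an odd $L$-minor. So Theorem 1.2 applies. ∎
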